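\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\medskip\noindent{\bf Proof:}\ }{\hfill$\square$\par\medskip}

\newcommand{\tmix}{\tau_{\rm mix}}
\newcommand{\E}{{\bf E}}
\newcommand{\ns}{\mbox{\tt nextstate}}
\newcommand{\sample}{\mbox{\tt sample}}

\begin{document}
\title{Recursive rejection and Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benjamini and Morris showed that random walk on an unknown regular graph with $n$
vertices can be used to draw a vertex within total variation distance $\epsilon$ of
uniform in expected time $O(\sqrt n\log(n/\epsilon)\,\tmix)$, without knowing the
$L^2$ mixing time $\tmix$. We give a short proof that uses only first moments. Their
statistical test is replaced by a two-line recursion, whose output is exactly uniform
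and whose expected running time is $O(\sqrt n\log n\;\tmix)$.
\end{abstract}

\section{Introduction}

To sample from a distribution by running a Markov chain, one has to decide when to
stop. If the chain is available only as a black box, the algorithm must make this
decision from what it observes. The problem was studied by Asmussen, Glynn and
Thorisson \cite{agt}, Aldous \cite{aldous}, and Lov\'asz and Winkler \cite{lw}. Propp
and Wilson \cite{pw} obtained an exact sample in expected time of the order of the
mean hitting time. For a general chain one cannot avoid visiting all $n$ states.

Benjamini and Morris \cite{bm} discovered that for random walk on a regular graph,
roughly $\sqrt n\,\tmix$ steps suffice for an approximate sample. They keep doubling a
guess for the mixing time, and test each guess by counting collisions among the
endpoints of independent walks, in the manner of Goldreich and Ron \cite{gr}. Their
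proof estimates the variance of the count, controls both kinds of error with the
inequalities of Chebyshev and Hoeffding, and limits the number of guesses with a
conductance bound. Ben-Hamou, Oliveira and Peres \cite{bop} later estimated the mixing
time by counting intersections of whole paths. This improves the dependence on the
mixing time, at the price of finer second moment estimates. In this note we prove the
theorem of \cite{bm} with an algorithm that never estimates the mixing time. No
variance, concentration or conductance bound is needed, and the sample is exact. We are
not aware of an earlier exact sampler for this problem whose expected time can be
$o(n)$.

The idea is that a uniform vertex lies in a known set $A$ with the known probability
$|A|/n$, and in that case we can pick it ourselves. In the remaining case we find a
vertex outside $A$ by rejection, drawing the proposals recursively with the help of a
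larger known set. Recursion, and the splitting of a distribution into a cheap part and
an expensive remainder, are familiar tools in perfect simulation; see
\cite{huber,aj,glmp}. To show that the recursion is rarely deep, we follow the first
branch that reaches a given depth and count its side branches. This device is borrowed
from the study of critical branching processes; see Geiger \cite{geiger} and also
Lyons, Pemantle and Peres \cite{lpp}. No result from these papers is used in the proof.

\section{Results}

\subsection{The Problem}

We work in the model of \cite{bm}. There is an unknown irreducible, aperiodic Markov
chain on a set $V$ of $n\ge2$ states. The algorithm knows $n$ and one state $x_0$. For
any state $x$ that it has seen, it may call $\ns(x)$, which makes one random step of
the chain from $x$. Its task is to output a state whose law is stationary, or within
total variation distance $\epsilon\in(0,1)$ of stationary.

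As in \cite{bm}, the names of states are treated as having constant length, so a state
can be stored or looked up in constant time. We also charge constant time for a call to
$\ns$, an arithmetic operation, or a uniform draw from $\{1,\dots,n\}$.

\subsection{Main Theorem}

Write $p^k(x,y)$ for the $k$-step transition probabilities. For random walk on a
regular graph they are symmetric in $x$ and $y$, and the stationary distribution is
uniform. Let $\langle f,g\rangle=\frac1n\sum_{x\in V}f(x)g(x)$ and
$\|f\|_2^2=\langle f,f\rangle$. The $L^2$ mixing time is
\[
\tmix=\max_x\,\min\bigl\{k:\|np^k(x,\cdot)-1\|_2^2\le 1/e\bigr\}\ \ge\ 1 .
\]
The norm here is nonincreasing in $k$, so at $k=\tmix$ the inequality holds for every
$x$. Put $t=2\tmix$. By symmetry and Cauchy--Schwarz,
\[
np^t(x,y)-1=\bigl\langle np^{\tmix}(x,\cdot)-1,\ np^{\tmix}(y,\cdot)-1\bigr\rangle
\ge -1/e .
\]
Hence
\begin{equation}\label{mix}
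p^t(x,B)\ge\frac{|B|}{2n}\qquad\mbox{for all $x\in V$ and $B\subseteq V$.}
\end{equation}
This is all that we will use about mixing.

\begin{theorem}\label{main}
For random walk on a connected regular graph with $n$ vertices, there is an algorithm
that outputs an exactly uniform vertex in expected time $O(\sqrt n\log n\;\tmix)$. The
implied constant is absolute.
\end{theorem}

\noindent{\bf Remark:} Since $\log n\le\log(n/\epsilon)$, this contains Theorem~1 of
\cite{bm} for all $\epsilon$ at once. The assumption made there that the degree is at
most $n$ is not needed. Also, each experiment in \cite{bm} uses order
$\sqrt n/\epsilon^2$ walks, so the constant obtained there depends on $\epsilon$.

\begin{proof}
We first describe the algorithm. A walk started at $x_0$, called the {\it explorer}, is
run in rounds $1,2,\dots$. A round ends as soon as the number of steps made in it is at
least $s/\sqrt n$, where $s$ is the total number of distinct vertices that the explorer
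has visited so far. Let $A_r$ be the set of vertices visited by the end of round $r$,
and let $s_r=|A_r|$. Thus round $r$ has $\lceil s_r/\sqrt n\,\rceil$ steps. Let $H$ be
the first $r$ with $A_r=V$.

The output is $\sample(1)$, where $\sample(r)$ is the following procedure.
\begin{quote}
1. With probability $s_r/n$, return a uniform element of $A_r$.

2. Otherwise, repeat $Y\leftarrow\ns(\sample(r+1))$ until $Y\notin A_r$, and return $Y$.
\end{quote}
We refer to $r$ as the {\it level} of the call, and to the values $Y$ as its
{\it proposals}. Round $r$ of the explorer is simulated only when level $r$ is first
reached, and $A_r$ is then kept for later calls. The visited vertices are stored in
order of discovery. Each $A_r$ is an initial segment of this list, so line 1 and the
test $Y\notin A_r$ take constant time.

The explorer's steps are independent of all other random choices. We may therefore
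imagine that its whole path is drawn in advance. Until the last paragraph of the proof
we condition on this path, so that $H$ and the sets $A_r$ are fixed.

\bigskip
\noindent{\bf Analysis of the algorithm.}
We show by downward induction on $r$ that $\sample(r)$ halts almost surely and returns
a uniform vertex. For $r=H$ this is line 1. If it holds for $r+1$, then the proposals at
level $r$ are independent and uniform, because a step of the walk preserves the uniform
distribution. So line 2 returns a uniform element of $V\setminus A_r$. It is used with
probability $|V\setminus A_r|/n$, which completes the induction.

Moreover, the expected number of calls to $\sample(r+1)$ made by a call at level $r<H$
is $(1-s_r/n)\cdot n/(n-s_r)=1$. By Wald's identity and induction, for $r\le R\le H$,
\begin{equation}\label{one}
\mbox{a run of $\sample(r)$ contains on average exactly one call at level $R$,}
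\end{equation}
where for $r=R$ we count the call itself.

\bigskip
\noindent{\bf Running time.}
For $R\le H$, let $q_R$ be the probability that level $R$ is reached, and let
$S_R=s_1+\dots+s_R$. We claim that
\begin{equation}\label{depth}
q_R\le\frac{2tn}{tn+S_R}.
\end{equation}
Suppose that level $R$ is reached. At the moment of the first call there, one call is
waiting at each level $r<R$. These calls resume in the order $R-1,\dots,1$. On
resuming, the call at level $r$ receives a vertex from level $r+1$ and makes a proposal
from it. Say that level $r$ is {\it bad} if this particular proposal lies in $A_r$. Let
$\beta$ be the expected number of bad levels, given that level $R$ is reached.

A bad level $r$ starts a fresh run of $\sample(r+1)$, which by (\ref{one}) contains on
average one call at level $R$. These runs are disjoint from one another and from the
first call at level $R$. Since the expected total number of calls at level $R$ is $1$,
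\begin{equation}\label{count}
q_R(1+\beta)\le1 .
\end{equation}
Now let $1\le r\le R-t$, and condition on everything up to the moment when level
$r+t-1$ resumes, with vertex $x$ say. A level that is not bad simply returns its
proposal. So, up to and including the first bad level, the proposals at levels
$r+t-1,\dots,r$ follow a random walk from $x$. If none of these $t$ levels is bad, that
walk is outside $A_r$ after $t$ steps. By (\ref{mix}), this window of $t$ levels
therefore contains a bad level with probability at least $s_r/(2n)$. Each level lies in
at most $t$ windows, so
\[
t\beta\ \ge\sum_{1\le r\le R-t}\frac{s_r}{2n}\ \ge\ \frac{S_R-tn}{2n}.
\]
(This also holds when $R\le t$, as the right side is then at most $0$.) Substituting
in (\ref{count}) gives (\ref{depth}).

Charge each proposal to the call that supplied its starting vertex. The running time
is then at most a constant times the number of calls plus the number of explorer steps
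actually simulated. By (\ref{one}), the expected number of calls is $H$. By
(\ref{depth}), the expected number of explorer steps is
\[
\sum_{r=1}^H q_r\Bigl\lceil\frac{s_r}{\sqrt n}\Bigr\rceil
\ \le\ H+2t\sqrt n\,\sum_{r=1}^H\frac{s_r}{tn+S_r}
\ \le\ H+2t\sqrt n\,\log\Bigl(1+\frac Ht\Bigr),
\]
because the last sum is at most $\int_0^{S_H}du/(tn+u)$ and $S_H\le nH$.

It remains to average over the explorer's path. Lemma~\ref{rounds} in the Appendix gives
$\E(H)=O(t\sqrt n\log n)$, and then $\E\log(1+H/t)=O(\log n)$ by concavity of the
logarithm. The expected running time is thus $O(t\sqrt n\log n)$, and $t=2\tmix$.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item
Symmetry was used only to derive (\ref{mix}). For any doubly stochastic chain, the same
algorithm gives an exact sample in expected time $O(t\sqrt n\log n)$, where $t$ is the
least time for which (\ref{mix}) holds. The algorithm does not need to know $t$.

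\item
Benjamini and Morris \cite{bm} point out that order $\sqrt n$ steps are needed even when
the unknown graph happens to be complete. We have not determined whether the factor
$\log n$ is necessary for exact sampling.
\end{itemize}

\section{Appendix}

The number of rounds is bounded by a coupon collector sum.

\begin{lemma}\label{rounds}
The number $H$ of rounds that the explorer needs to visit every vertex satisfies
\[
\E(H)\le 1+4t\sqrt n\,(1+\log n).
\]
\end{lemma}

\begin{proof}
For $1\le s<n$, let $T_s$ be the number of steps that the explorer begins having visited
exactly $s$ vertices. By (\ref{mix}), whatever its position and history at such a time,
it finds a new vertex within the next $t$ steps with probability at least $(n-s)/(2n)$.
Hence $\E(T_s)\le 2tn/(n-s)$.

Give each of these $T_s$ steps the weight $\sqrt n/s$. A round $r<H$ has at least
$s_r/\sqrt n$ steps, each of weight at least $\sqrt n/s_r$, so its total weight is at
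least $1$. Therefore
\[
\E(H)-1\ \le\ \sum_{s=1}^{n-1}\frac{\sqrt n}{s}\cdot\frac{2tn}{n-s}
\ =\ 2t\sqrt n\,\sum_{s=1}^{n-1}\Bigl(\frac1s+\frac1{n-s}\Bigr)
\ \le\ 4t\sqrt n\,(1+\log n),
\]
as required.
\end{proof}

\end{document}
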